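\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathfrak T}
\newcommand{\FW}{\mathfrak W}
\newcommand{\w}{\mathfrak w}
\newcommand{\NN}{\mathbf N}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Exact interpolation by abundant controls near normal processes,\\
and infimum gaps with arbitrary closed targets}
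\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Palladino and Rampazzo proved that, when the original family of controls is \emph{abundant} in the extended one, an infimum gap can occur only at an abnormal extremal. Their transversality condition uses a Quasi Differential Quotient (QDQ) approximating cone to the target. We prove that the criterion also holds with the \emph{limiting normal cone} to an arbitrary closed target, and with $C^1$ inequality state constraints. The dynamics is $C^1$ in the state, with integrable bounds, and abundance is meant uniformly along trajectories. Nothing else is asked of the original family, whereas earlier results with limiting normals concern special families suited to penalization.

The criterion follows from a stronger fact. Near a process that is normal with respect to the limiting normal cone, take a Baire-generic relaxed control among those reaching the target. Its trajectory is \emph{interpolated exactly} by arbitrarily close trajectories of \emph{every} abundant family, at the final time and at any finitely many times from a preassigned countable set. An example with an algebraic target shows that the new criterion can apply when no QDQ cone gives any information.
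\end{abstract}

\section{Introduction}

An optimal control problem without minimizers is usually embedded in a larger problem, by relaxation or by allowing impulses. The extended minimizer is useful if original processes can approach it while respecting the constraints. Density of the original trajectories does not guarantee this, since all the approximating trajectories may miss the target. One then speaks of an \emph{infimum gap}. Since Warga's work \cite{W72,W83} it has been known that, in many settings, \emph{normality} of the extended process rules out a gap. The available theorems restrict either the way the target is approximated or the family of original controls. We address the following question.

\medskip
\noindent{\bf Q.} \emph{Does normality with respect to the limiting normal cone exclude gaps for every closed target and every abundant family of controls?}
\medskip

Let us outline the setting. We consider the system
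\[
(E)\qquad\qquad \frac{dy}{ds}(s)=f(s,y(s),w(s)),\qquad y(0)=\bar y,
\]
where $f$ is $C^1$ in $y$ with integrable bounds. The control $w$ belongs to the \emph{extended family} $\W=L^1([0,S],\FW)$, where $\FW$ is a separable metric space, and $y[w]$ denotes the solution. Given an \emph{original family} $\V\subset\W$, a closed target $\T$ and constraint functions $g_j$ of class $C^1$ in $y$, the original problem is
\[
(P)_\V\quad \text{minimize } h(y[v](S))\ \text{ over } v\in\V \text{ with }\ y[v](S)\in\T,\ \ g_j(\cdot,y[v](\cdot))\le0 .
\]
The extended problem $(P)_\W$ has $\W$ in place of $\V$. The statement under discussion is:

\medskip
\noindent{\bf (A)} \emph{A feasible extended process with an infimum gap is an abnormal extremal.}
\medskip

It has been proved by two methods. The first is topological. It applies when $\V$ is \emph{abundant}, which means that finite-dimensional families of convexified trajectories can be approximated by continuous families of original ones. Warga \cite{W72,W83} introduced this notion and treated equality and unilateral constraints, and Kaskosz \cite{K} adapted it to generalized control systems. Palladino and Rampazzo \cite[Corollary 5.1]{PR} obtained {\bf (A)} for abundant families, without state constraints, with the transversality condition $-\lambda(S)\in C^\perp$. Here $C$ is any QDQ approximating cone to $\T$. For impulsive extensions, this approach also gives conditions involving Lie brackets \cite{MPR22,MPR26a}.

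The second method is penalization. It yields $-\lambda(S)\in N_\T(y(S))$, where $N_\T$ is the limiting normal cone. It was applied to relaxation by Palladino and Vinter \cite{PV}, and to impulsive extensions by Motta, Rampazzo and Vinter \cite{MRV}. Fusco and Motta \cite{FM} treated a class of extensions containing both, with state constraints. This method needs complete metric spaces of \emph{original} controls on which a maximum principle is available; see \cite[(H1) and Remark 2.2]{FM}.

Neither method answers {\bf Q} as it stands. An abundant family need not be complete or stable under needle variations. On the other side, Bressan \cite{B} constructed two closed sets that meet at a single point, although a Boltyanskii cone to one is strongly transverse to the Clarke tangent cone to the other. So the set-separation theorem behind the first method fails even for Clarke's cone. Motta, Palladino and Rampazzo \cite{MPR26b} recently reconciled the two notions of tangency for targets that are locally prox-regular or locally contain their translated Clarke tangent cone.

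We prove that the answer to {\bf Q} is affirmative in the above setting (Theorem \ref{main} and Corollary \ref{gap}). The statement also contains the QDQ criterion of \cite{PR}. In the example of Appendix \ref{cusp}, a process is abnormal for every QDQ cone and normal for the limiting normal cone.

The main step is Theorem \ref{interp}, which identifies points of the target that original controls reach. Near a process normal for $N_\T$, a generic relaxed trajectory ending on $\T$ is matched exactly by nearby trajectories of every abundant family. The matching holds at time $S$ and at any finitely many times from a given countable set. The generic set does not depend on the family. Moreover, normality enters only through an error bound, which may hold at abnormal processes too.

Bressan's obstruction is avoided because original trajectories are not arbitrary continuous perturbations: they solve the same control system. We choose a relaxed control at which the ranks of the end-point map, restricted to subintervals, are locally constant \emph{among the controls that reach the target}. The error bound then gives a substitute for the constant rank theorem: if a small variation preserves the components of the end-point that can be moved at first order, it preserves the whole end-point (Theorem \ref{level}). A suitable partition of $[0,S]$ removes the smallness requirement (Theorem \ref{partition}). What remains is a system of equations of full rank, which abundance and Brouwer's theorem can solve.

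Several ingredients are classical. Choosing a point of maximal rank is familiar from accessibility theory \cite{Kr}, and Theorem \ref{level} is in the spirit of Nagumo's invariance theorem. Baire category has been used for exact attainability in other ways, for instance in \cite{BP}. Error bounds are deduced from normality by a standard argument \cite{I,Mo}, and the use of Brouwer's theorem with abundance is Warga's. Exact attainment of a point target by piecewise constant controls is studied in \cite{BT}. We do not treat the Lipschitz dynamics allowed in \cite{W83,K,PV,FM}, the nondegeneracy conditions of \cite{FM}, or higher-order conditions.

Section \ref{abs} contains the abstract tools, and Sections \ref{setting} and \ref{abund} describe the control setting. The main results are stated in Section \ref{results} and proved in Section \ref{proofs}. Section \ref{appl} applies them to unbounded controls.

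\subsection{Basic notions and notation}

We write $B_r$ for the closed ball of radius $r$ about the origin of a Euclidean space, and $t^+=\max\{t,0\}$. For $A\subset[0,S]$, $\chi_A$ is its indicator function and $A^c=[0,S]\setminus A$. We identify $\R^n$ with its dual.

\subsubsection{Cones}

The polar of a cone $C\subset\R^n$ is $C^\perp=\{\nu:\nu\cdot x\le0\ \ \forall x\in C\}$. Let $\T\subset\R^n$ be closed and let $z\in\T$.

The \emph{limiting normal cone} $N_\T(z)$ consists of the limits of sequences $t_k(x_k-z_k)$, where $t_k\ge0$, $z_k$ is a point of $\T$ nearest to $x_k$, and $z_k\to z$.

A \emph{QDQ approximating cone} to $\T$ at $z$ is a set $C=L\Gamma$, with $\Gamma\subset\R^N$ a convex cone and $L:\R^N\to\R^n$ linear, having the following property. For all small $\delta>0$ there are continuous maps
\begin{equation}\label{qdq}
q_\delta:\Gamma\cap B_\delta\to\T\quad\text{with}\quad
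\sup_{\gamma\in\Gamma\cap B_\delta}|q_\delta(\gamma)-z-L\gamma|=o(\delta).
\end{equation}
The cones of \cite[Definitions 2.3 and 2.5]{PR} have this property.

\begin{definition}\label{tcone}
A \emph{transversality cone} to $\T$ at $z$ is a cone $\NN$ of one of two types:
\begin{itemize}
\item[(a)] $\NN=N_{\T'}(z)$, where $\T'$ is closed and $z\in\T'\subset\T$;
\item[(b)] $\NN=C^\perp$, where $C$ is a QDQ approximating cone to $\T$ at $z$.
\end{itemize}
\end{definition}

\subsubsection{Two classical principles}

\emph{Ekeland's principle} \cite{E}. Let $\Theta\ge0$ be continuous on a complete metric space, let $x_0$ be a point of the space, and let $\eps>0$. There is $x$ such that $\Theta(x)+\eps d(x,x_0)\le\Theta(x_0)$ and $\Theta(x')\ge\Theta(x)-\eps d(x',x)$ for all $x'$.

\emph{The minimax theorem} \cite{Si}. Let $\mathcal P$ and $\mathcal K$ be nonempty convex subsets of topological vector spaces, with $\mathcal P$ compact. If $\psi:\mathcal P\times\mathcal K\to\R$ is affine and continuous in each variable, then $\max_{\mathcal P}\inf_{\mathcal K}\psi=\inf_{\mathcal K}\max_{\mathcal P}\psi$.

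\section{Error bounds and level sets}\label{abs}

In this section $Y$ is a Banach space and $X=L^1([0,S],Y)$, with norm $\|\cdot\|$. We fix a nonempty closed convex set $\G\subset X$ such that:
\begin{itemize}
\item $\G$ is \emph{decomposable}: $\chi_AF+\chi_{A^c}G\in\G$ for all $F,G\in\G$ and all measurable $A$;
\item for some $c\in L^1([0,S],\R)$, every $G\in\G$ satisfies $\|G(s)\|_Y\le2c(s)$ a.e.
\end{itemize}
Let $\Delta>0$ bound the diameter of $\G$. Let $E$ be a $C^1$ map from an open neighbourhood of $\G$ into $\R^n$, let $\T\subset\R^n$ be closed, and put
\[
\F=\{G\in\G:\ E(G)\in\T\}.
\]

\begin{definition}\label{EB}
A point $\hat G\in\F$ satisfies the \emph{error bound} (EB) if there are $\rho\in\,]0,1[$ and $\kappa>0$ with the following property. Whenever
\[
\G'=(1-\eps)\G+\eps H,\quad 0\le\eps\le\rho,\quad H\in\G,\quad G\in\G',\quad\|G-\hat G\|\le\rho,
\]
there is $G'\in\F\cap\G'$ with $\|G'-G\|\le\kappa\dist(E(G),\T)$.
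\end{definition}

For the rest of the section we assume that $\hat G$ satisfies (EB), and $U$ denotes the open ball in $X$ with centre $\hat G$ and radius $\rho$.

\subsection{Regular points}

For $G\in\G$ and an interval $J\subset[0,S]$, define
\[
A_J(G)=\{E'(G)\,\chi_J(H-G):\ H\in\G\},\qquad Z_J(G)=\operatorname{span}A_J(G),
\]
and let $k_J(G)=\dim Z_J(G)$. The set $A_J(G)$ is convex and contains $0$. By decomposability, it increases with $J$. The function $k_J$ is lower semicontinuous on $\G$, because linear independence is an open condition.

\begin{definition}
A point $G\in\F$ is \emph{$J$-regular} if $k_J$ is constant on a neighbourhood of $G$ \emph{in $\F$}, and $A_J(G)$ is a neighbourhood of $0$ in $Z_J(G)$.
\end{definition}

No condition is imposed on the rank outside $\F$.

\begin{lma}\label{stable}
Let $G_0$ be $J$-regular, and let $P$ be the orthogonal projection onto $Z=Z_J(G_0)$. There is $\alpha>0$ such that every $G\in\F$ close enough to $G_0$ satisfies
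\begin{equation}\label{cover}
PA_J(G)\supset Z\cap B_\alpha,\qquad P\text{ is injective on }Z_J(G).
\end{equation}
In particular, the $J$-regular points form an open subset of $\F$.
\end{lma}

\begin{proof}
Choose $H_0,\dots,H_k\in\G$ such that the vectors $E'(G_0)\chi_J(H_i-G_0)$ are the vertices of a simplex containing $0$ in its interior relative to $Z$. The vectors $PE'(G)\chi_J(H_i-G)$ depend continuously on $G$, which gives the inclusion. Thus $P$ maps $Z_J(G)$ onto $Z$. For $G\in\F$ near $G_0$ these spaces have the same dimension, so $P$ is an isomorphism between them. It follows that $A_J(G)$ is a neighbourhood of $0$ in $Z_J(G)$.
\end{proof}

\begin{thm}[{\sc Density of regular points}]\label{dense}
For every interval $J$, the $J$-regular points of $\F\cap U$ form an open dense subset of $\F\cap U$.
\end{thm}

\begin{proof}
Only density remains to be proved. Let $O\subset\F\cap U$ be nonempty and relatively open. Let $H_0\in O$ maximize $k_J$ on $O$, and put $k=k_J(H_0)$. Choose $H_1,\dots,H_k\in\G$ such that the vectors $E'(H_0)\chi_J(H_i-H_0)$, $1\le i\le k$, are independent. Let $H=(H_0+\dots+H_k)/(k+1)$.

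Applying (EB) to $(1-\eps)H_0+\eps H$, we get points
\[
G_\eps\in\F\cap\big((1-\eps)\G+\eps H\big),\qquad G_\eps\to H_0\ \text{ as }\eps\downarrow0 .
\]
The points $H\pm(H_i-H_0)/(k+1)$ are convex combinations of $H_0,\dots,H_k$. Hence $G_\eps\pm\eps(H_i-H_0)/(k+1)\in\G$, and so
\[
\pm\frac{\eps}{k+1}\,E'(G_\eps)\chi_J(H_i-H_0)\in A_J(G_\eps),\qquad 1\le i\le k .
\]
For small $\eps>0$, these $k$ directions are independent and $G_\eps\in O$. By maximality, $k_J(G_\eps)=k$. Therefore $A_J(G_\eps)$ is a neighbourhood of $0$ in $Z_J(G_\eps)$. Finally, maximality and lower semicontinuity give $k_J=k$ near $G_\eps$ in $\F$.
\end{proof}

\subsection{Level sets at regular points}

\begin{thm}[{\sc Level sets}]\label{level}
Let $G_0\in\F\cap U$ be $J$-regular, and let $P$ be the orthogonal projection onto $Z_J(G_0)$. There is $r>0$ such that, for all $F\in\G$ with $F=G_0$ on $J^c$ and $\|F-G_0\|\le r$,
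\[
PE(F)=PE(G_0)\quad\Longrightarrow\quad E(F)=E(G_0).
\]
\end{thm}

\begin{proof}
Put $z=E(G_0)$, take $\alpha$ from Lemma \ref{stable}, and set $\sigma=\alpha/(4\Delta)$. Choose $r>0$ so small that the convex set $\mathcal B=\{G\in\G:\|G-G_0\|\le4r\}$ lies in $U$, that \eqref{cover} holds on $\F\cap\mathcal B$, and that
\[
\|E'(G)-E'(G')\|\le\sigma\qquad\forall G,G'\in\mathcal B .
\]
Let $\Lambda$ bound $\|E'\|$ on $\mathcal B$. Fix $F$ as in the statement, with $PE(F)=Pz$.

\emph{Step 1: an auxiliary minimization on $\F$.} Define
\[
a(G)=\|\chi_J(G-F)\|,\qquad b(G)=\|\chi_{J^c}(G-F)\|+|E(G)-z| .
\]
Fix $\eps\in\,]0,1]$ and let $\Theta=\eps a+b$, so that $\Theta(G_0)\le\eps r$. Ekeland's principle on the complete space $\F\cap\mathcal B$ gives $G\in\F\cap\mathcal B$ with $\Theta(G)\le\eps r$ and
\begin{equation}\label{ek}
\Theta(G')\ge\Theta(G)-\frac\eps3\|G'-G\|\qquad\forall G'\in\F\cap\mathcal B .
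\end{equation}
Write $a=a(G)$ and $b=b(G)$. Then $a\le r$ and $b\le\eps r$, whence $\|G-G_0\|\le3r$.

\emph{Step 2: an admissible direction in the kernel of $E'(G)$.} Let $\zeta=-PE'(G)\chi_J(F-G)$. We have $\|F-G\|\le a+b$ and $P(E(F)-E(G))=P(z-E(G))$. The mean value inequality therefore gives
\begin{equation}\label{zeta}
|\zeta|\le|P(E(F)-E(G))|+\sigma\|F-G\|+\Lambda b\le\sigma a+(1+\sigma+\Lambda)b .
\end{equation}
Put $t=|\zeta|/\alpha$. By \eqref{cover}, there is $H\in\G$ with $tPE'(G)\chi_J(H-G)=\zeta$. Set
\[
V=\chi_J(F-G)+t\chi_J(H-G).
\]
Then $E'(G)V\in Z_J(G)$ and $PE'(G)V=0$. Since $G\in\F$, the injectivity in \eqref{cover} yields $E'(G)V=0$. By convexity and decomposability, $G+\tau V\in\G$ for small $\tau>0$.

\emph{Step 3: use of the error bound.} Since $E(G)\in\T$ and $E'(G)V=0$, we have $\dist(E(G+\tau V),\T)=o(\tau)$. So (EB), with $\G'=\G$, provides points $G_\tau=G+\tau V+o(\tau)$ in $\F$. They lie in $\mathcal B$ for small $\tau$, and
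\begin{gather*}
a(G_\tau)\le(1-\tau)a+\tau t\Delta+o(\tau),\qquad b(G_\tau)=b+o(\tau),\\
\|G_\tau-G\|\le\tau(a+t\Delta)+o(\tau).
\end{gather*}
Insert $G_\tau$ in \eqref{ek}, divide by $\eps\tau$, and let $\tau\downarrow0$. We obtain $-a+t\Delta\ge-(a+t\Delta)/3$, that is, $a\le2t\Delta$. By \eqref{zeta} and the choice of $\sigma$,
\[
a\le\frac a2+\frac{2\Delta}{\alpha}(1+\sigma+\Lambda)\,b .
\]
Since $b\le\eps r$, both $a$ and $b$ are $O(\eps)$, with constants independent of $\eps$. Hence $|E(F)-z|\le\Lambda(a+b)+b=O(\eps)$. As $\eps$ is arbitrary, $E(F)=z$.
\end{proof}

\subsection{Rigid partitions}

Let $\D$ be a countable dense subset of $[0,S]$ containing $0$ and $S$. A \emph{$\D$-interval} is a closed interval of positive length with end-points in $\D$. We call an interval $J$ \emph{rigid at $G$} if the implication in Theorem \ref{level} holds with no smallness condition. That is, with $P$ the orthogonal projection onto $Z_J(G)$,
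\[
F\in\G,\quad F=G\text{ on }J^c,\quad PE(F)=PE(G)\quad\Longrightarrow\quad E(F)=E(G).
\]

\begin{thm}[{\sc Rigid partitions}]\label{partition}
Let $G\in\F\cap U$ be $J$-regular for every $\D$-interval $J$. Then every $\D$-interval can be partitioned into finitely many $\D$-intervals that are rigid at $G$.
\end{thm}

\begin{proof}
Fix a $\D$-interval $I=[a,b]$. Say that a $\D$-interval $J\subset I$ \emph{surrounds} $t\in I$ if it is a neighbourhood of $t$ relative to $I$. Among the intervals surrounding $t$, choose $J_t$ with $k_{J_t}(G)$ minimal. Let $r_t$ be the radius given by Theorem \ref{level} for $J_t$. Choose $\eta_t>0$ so that $I_t=I\cap[t-\eta_t,t+\eta_t]$ satisfies $I_t\subset J_t$ and $4\int_{I_t}c\le r_t$.

Call $J$ \emph{fine} if, for some $t$, it surrounds $t$ and lies in $I_t$. In that case $Z_J(G)\subset Z_{J_t}(G)$, with equality by minimality. Moreover, each $F\in\G$ equal to $G$ on $J^c$ satisfies $\|F-G\|\le4\int_Jc\le r_t$. So fine intervals are rigid.

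We finish with the argument of Cousin's lemma. Let $Q$ be the set of $s\in\,]a,b]$ such that $[a,s]$ has a finite partition into fine intervals. It is nonempty, as one sees from $t=a$. Let $t=\sup Q$, and suppose $b\notin Q$.

There is a point $s\in Q\,\cap\,]t-\eta_t,t[$. This is clear if $t\notin Q$. If $t\in Q$, then $t<b$, so the last interval of a fine partition of $[a,t]$ is fine with respect to some $t'<t$. It remains fine when its right end-point is moved to any point of $\D\,\cap\,]t',t[$, which again gives such an $s$.

Take $s'=b$ if $t=b$, and otherwise take $s'\in\D\cap I_t$ with $s'>t$. Then $[s,s']$ is fine, so $s'\in Q$. In both cases this is a contradiction.
\end{proof}

\section{Gaps and relaxed controls}\label{setting}

\subsection{Original, extended and relaxed controls}

We work in $\R^n$; manifolds are discussed in Subsection \ref{manif}. Let $\FW$ be a separable metric space, let $\V\subset\W=L^1([0,S],\FW)$, and let $\T\subset\R^n$ be closed.

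\medskip
\noindent{\bf Hypothesis (SH).}
\begin{itemize}
\item[(i)] The map $f:[0,S]\times\R^n\times\FW\to\R^n$ is measurable in $s$, continuous in $(y,\w)$, and $C^1$ in $y$.
\item[(ii)] There is $c\in L^1([0,S],\R)$ such that, for a.e.\ $s$ and all $(y,\w)$, one has $|f(s,y,\w)|\le c(s)$ and $|D_yf(s,y,\w)|\le c(s)$.
\item[(iii)] The functions $g_1,\dots,g_m:[0,S]\times\R^n\to\R$ and their gradients $D_yg_j$ are continuous.
\end{itemize}
Conditions (i) and (ii) are those of \cite{PR}. Problems without state constraints correspond to $m=1$, $g_1\equiv-1$.

Let $B=\bar y+B_{\|c\|_1+1}$. Let $Y=C^1(B,\R^n)$, with norm $\sup|\cdot|+\sup|D\cdot|$, and let $X=L^1([0,S],Y)$. Each $w\in\W$ defines a vector field $F_w(s,y)=f(s,y,w(s))$. It belongs to $X$, since $Y$ is separable and point evaluations generate its Borel sets. The set of \emph{relaxed controls} is
\[
\G=\overline{\operatorname{co}}\,\{F_w:\ w\in\W\}\subset X .
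\]
Its elements satisfy the bounds in (SH)(ii) on $B$. It is decomposable: patching $\sum a_iF_{w_i}$ and $\sum b_jF_{u_j}$ along a measurable set gives $\sum a_ib_jF_{w_{ij}}$, where $w_{ij}$ patches $w_i$ and $u_j$, and this property passes to the closure.

If $G\in X$ and $\dist(G,\G)<1$, the problem $\dot y=G(s,y)$, $y(0)=\bar y$, has a unique solution $y_G$ on $[0,S]$, with values in the interior of $B$. In particular $y_{F_w}=y[w]$. The implicit function theorem, applied to the integral equation, shows that $G\mapsto y_G\in C^0([0,S],\R^n)$ is $C^1$. Its derivative in the direction $V\in X$ is
\begin{equation}\label{lin}
t\longmapsto\int_0^tM_G(t,s)\,V(s,y_G(s))\,ds,
\end{equation}
where $M_G$ is the fundamental matrix of $\dot\xi=D_yG(s,y_G(s))\xi$. By Gronwall's lemma,
\begin{equation}\label{gron}
\|y_F-y_G\|_\infty\le e^{\|c\|_1}\|F-G\|\qquad\forall F,G\in\G .
\end{equation}
Thus Section \ref{abs} applies to the end-point map $E(G)=y_G(S)$.

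Put $\I=[0,S]\times\{1,\dots,m\}$ and
\[
g_G(s,j)=g_j(s,y_G(s)),\qquad \bg(G)=\max_\I g_G .
\]
The map $G\mapsto g_G\in C^0(\I)$ is $C^1$, and we denote its derivative at $G$ by $g'_G$.

\begin{definition}
A relaxed control $G$ is \emph{feasible} if $E(G)\in\T$ and $\bg(G)\le0$. It is \emph{strictly feasible} if $E(G)\in\T$ and $\bg(G)<0$. These terms, and those defined below, apply to $w\in\W$ through $F_w$.
\end{definition}

The set $\F$ continues to refer to the end-point constraint alone.

\subsection{Infimum gaps}

\begin{definition}
A feasible $\hat G\in\G$ has an \emph{infimum gap} if, for some $r>0$, no feasible $v\in\V$ satisfies $\|y[v]-y_{\hat G}\|_\infty<r$.
\end{definition}

For any continuous cost $h$, this is equivalent to the existence of $r>0$ with
\[
h(y_{\hat G}(S))<\inf\{h(y[v](S)):\ v\in\V\text{ feasible},\ \|y[v]-y_{\hat G}\|_\infty<r\},
\]
where $\inf\emptyset=+\infty$. Indeed, feasible trajectories converging to $y_{\hat G}$ have costs converging to $h(y_{\hat G}(S))$. The definition in \cite{PR} also requires that no original control reach $y_{\hat G}(S)$. We do not need this.

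\section{Abundance}\label{abund}

Let $\Gamma_N=\{\gamma\in[0,1]^{N+1}:\gamma^0+\dots+\gamma^N=1\}$.

\begin{definition}\label{ab}
The family $\V$ is \emph{abundant in $\W$} if, for all $N$, all $w_0,\dots,w_N\in\W$ and all $\delta>0$, there is $\theta:\Gamma_N\to\V$ such that $\gamma\mapsto y[\theta(\gamma)]$ is continuous into $C^0([0,S],\R^n)$ and
\begin{equation}\label{abeq}
\big\|y[\theta(\gamma)]-y_{F_\gamma}\big\|_\infty<\delta\quad\forall\gamma\in\Gamma_N,\qquad\text{where }F_\gamma=\sum_{i=0}^N\gamma^iF_{w_i}.
\end{equation}
\end{definition}

\begin{remark}
In \cite[Definition 4.1]{PR}, the estimate \eqref{abeq} is written at the final time only. For a statement local in the trajectory, such as {\bf (A)}, it has to be read uniformly in time. To see this, take $S=1$, $\dot y=w\in[-1,1]\times[0,1]$, $\bar y=0$ and $\T=\R^2$. Let $\V$ consist of the constant controls with positive second component. The final-time version of abundance holds. The control equal to $(1,0)$ on $[0,\frac12]$ and to $(-1,0)$ afterwards is normal, and no original control reaches its end-point. Yet it has a gap, because its trajectory is not a limit of linear functions.
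\end{remark}

We use abundance only through the following lemma.

\begin{lma}\label{simplex}
Assume {\rm (SH)} and let $\V$ be abundant. Let $x\mapsto F_x$ be an affine map from a simplex $\Sigma$ into $\G$, and let $\delta>0$. There are $v_x\in\V$ such that $x\mapsto y[v_x]$ is continuous and $\|y[v_x]-y_{F_x}\|_\infty<\delta$ for all $x\in\Sigma$.
\end{lma}

\begin{proof}
Approximate the images of the vertices by convex combinations of finitely many fields $F_{w_0},\dots,F_{w_N}$. This gives an affine map $\gamma:\Sigma\to\Gamma_N$ with $\|F_x-F_{\gamma(x)}\|<e^{-\|c\|_1}\delta/2$. Take $v_x=\theta(\gamma(x))$, where $\theta$ corresponds to $\delta/2$, and use \eqref{gron}.
\end{proof}

For the examples we recall a classical consequence of chattering (cf.\ \cite{W72}).

\begin{prop}\label{step}
Assume {\rm (SH)} and let $\FW_0$ be dense in $\FW$. Then the piecewise constant controls with values in $\FW_0$ form an abundant family.
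\end{prop}

\begin{proof}
Every $w\in\W$ is an a.e.\ limit of such controls $v_k$. By dominated convergence, $\int_0^S\sup_B|F_{v_k}-F_w|\,ds\to0$. By Gronwall's lemma, we may thus assume that $w_0,\dots,w_N$ belong to the family.

Divide $[0,S]$ into $k$ equal intervals, and each of these into consecutive pieces in the proportions $\gamma^0,\dots,\gamma^N$. Let $\theta_k(\gamma)=w_i$ on the union of the $i$-th pieces. The controls $\theta_k(\gamma)$ and $\theta_k(\gamma')$ differ on a set of measure $O(|\gamma-\gamma'|)$, which gives continuity. As $k\to\infty$, the indicator of the $i$-th union tends weakly$^*$ to $\gamma^i$, uniformly in $\gamma$. The functions $\chi_{[0,t]}F_{w_i}(\cdot,y_{F_\gamma}(\cdot))$ form a compact subset of $L^1$. Hence
\[
\int_0^t(F_{\theta_k(\gamma)}-F_\gamma)(s,y_{F_\gamma}(s))\,ds\to0
\]
uniformly in $(t,\gamma)$. Gronwall's lemma gives \eqref{abeq} for large $k$.
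\end{proof}

\section{The main results}\label{results}

\begin{thm}[{\sc An interpolation principle}]\label{interp}
Assume {\rm (SH)}. Let $\hat G\in\F$ satisfy {\rm (EB)} with radius $\rho$, and let $U$ be the open ball with centre $\hat G$ and radius $\rho$. Let $\D\subset[0,S]$ be countable. There is a dense $G_\delta$ subset $\F_*$ of $\F\cap U$ with the following property. For every $G\in\F_*$, every abundant family $\V$, every finite set $\D_0\subset\D$ and every $r>0$, some $v\in\V$ satisfies
\[
\|y[v]-y_G\|_\infty<r,\qquad y[v](s)=y_G(s)\quad\forall s\in\D_0\cup\{S\}.
\]
\end{thm}

We now relate this to the Maximum Principle.

\begin{definition}[Abnormal extremal]\label{abn}
Let $G\in\G$ be feasible, let $y=y_G$, and let $\NN$ be a transversality cone to $\T$ at $y(S)$. We call $G$ an \emph{abnormal extremal with respect to $\NN$} if there are $\nu\in\NN$ and finite nonnegative Borel measures $\mu_1,\dots,\mu_m$ on $[0,S]$ such that:
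\begin{itemize}
\item[(i)] $(\nu,\mu_1,\dots,\mu_m)\ne0$;
\item[(ii)] $\mu_j$ is concentrated on $\{s:g_j(s,y(s))=0\}$;
\item[(iii)] for a.e.\ $s$, one has $\lambda(s)\cdot f(s,y(s),\w)\le\lambda(s)\cdot G(s,y(s))$ for all $\w\in\FW$, where
\begin{equation}\label{adj}
\lambda(s)=-\nu\cdot M_G(S,s)-\sum_{j=1}^m\int_{]s,S]}D_yg_j(t,y(t))\cdot M_G(t,s)\,d\mu_j(t).
\end{equation}
\end{itemize}
Otherwise we call $G$ \emph{normal with respect to $\NN$}.
\end{definition}

Suppose that $G=F_w$ and that there are no state constraints. Then abnormality means that a nonzero solution of $\dot\lambda=-\lambda\cdot D_yf(s,y,w)$ satisfies the maximum condition and $-\lambda(S)\in\NN$. For $\NN=C^\perp$ this is the notion used in \cite{PR}. As usual, if a state constraint is active at $(0,\bar y)$, every feasible control is abnormal.

\begin{thm}[{\sc Normality implies no gap}]\label{main}
Assume {\rm (SH)} and let $\V$ be abundant in $\W$. Let $\hat G\in\G$ be feasible and normal with respect to some transversality cone $\NN$. Then $y_{\hat G}$ is a uniform limit of trajectories of strictly feasible original controls.

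If $\NN=N_\T(y_{\hat G}(S))$, then $\hat G$ also satisfies {\rm (EB)}, so that Theorem \ref{interp} applies. In this case there are $K>0$ and a neighbourhood of $\hat G$ in $\G$, both independent of $\V$, on which
\begin{equation}\label{est}
\inf_{\substack{v\in\V\\ \text{strictly feasible}}}\|y[v]-y_G\|_\infty\le K\big(\dist(y_G(S),\T)+\bg(G)^+\big).
\end{equation}
\end{thm}

\begin{cor}[{\sc Gaps imply abnormality}]\label{gap}
Assume {\rm (SH)}, let $\V$ be abundant in $\W$, and let a feasible extended or relaxed control $\hat G$ have an infimum gap. Then $\hat G$ is an abnormal extremal with respect to $N_\T(y_{\hat G}(S))$, and with respect to every other transversality cone. The same holds for every feasible relaxed control whose trajectory is uniformly close enough to $y_{\hat G}$.
\end{cor}

We also obtain a Maximum Principle when optimality is known only against an abundant family.

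\begin{cor}[{\sc A Maximum Principle for abundant families}]\label{pmp}
Assume {\rm (SH)}, let $\V$ be abundant in $\W$, and let $h\in C^1(\R^n)$. Let $\hat G\in\G$ be feasible, with trajectory $\hat y$. Suppose that $h(\hat y(S))\le h(y[v](S))$ for all feasible $v\in\V$ with $y[v]$ in some uniform neighbourhood of $\hat y$. Then, for every transversality cone $\NN$ at $\hat y(S)$, there are $\lambda_c\ge0$, $\nu\in\NN$ and nonnegative measures $\mu_j$, not all zero, satisfying {\rm (ii)} and {\rm (iii)} of Definition \ref{abn}, with $\nu+\lambda_c\nabla h(\hat y(S))$ in place of $\nu$ in \eqref{adj}.
\end{cor}

\subsection{Systems on manifolds}\label{manif}

For extended controls, the implication ``gap $\Rightarrow$ abnormality for every transversality cone'' also holds on a smooth complete Riemannian manifold $\M$. Here cones are defined in charts, and (SH)(ii) refers to the covariant derivative.

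To see this, embed $\M$ as a closed submanifold of some $\R^d$, and let $\pi$ be a smooth retraction of a tubular neighbourhood onto $\M$. All trajectories, including the convexified ones, stay in one compact set. Choose a smooth cut-off $\varphi$ equal to $1$ near this set and compactly supported in the tubular neighbourhood. Use the data
\[
\varphi(x)f(s,\pi(x),\w),\qquad \varphi(x)g_j(s,\pi(x)),\qquad \tilde\T=\pi^{-1}(\T)\cap\operatorname{supp}\varphi .
\]
They satisfy (SH) and have the same trajectories from $\bar y$, so abundance and gaps are unchanged.

In suitable coordinates near the end-point $z$, the set $\tilde\T$ is the product of $\T$ and a Euclidean space. Hence each transversality cone $\NN$ to $\T$ gives the transversality cone $\NN\circ D\pi(z)$ to $\tilde\T$. Corollary \ref{gap} provides nontrivial multipliers $(\nu\circ D\pi(z),\mu)$. The linearized flow preserves $T\M$, so restricting $\lambda$ to $T\M$ shows that $(\nu,\mu)$ are nontrivial multipliers on $\M$.

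\section{Proofs of the main results}\label{proofs}

\subsection{Proof of the interpolation principle (Theorem \ref{interp})}

Enlarge $\D$ so that it is dense and contains $0$ and $S$. Let $\F_*$ be the set of points of $\F\cap U$ that are $J$-regular for every $\D$-interval $J$. The set $\F\cap U$ is open in the complete space $\F$. By Theorem \ref{dense} and Baire's theorem, $\F_*$ is a dense $G_\delta$ subset of it. Its definition does not involve $\V$.

Fix $G\in\F_*$, $\V$, $\D_0$ and $r$. By Theorem \ref{partition}, there are nodes $0=s_0<\dots<s_p=S$ in $\D$, including the points of $\D_0$, such that each $J_i=[s_{i-1},s_i]$ is rigid at $G$. Let $P_i$ be the orthogonal projection onto $Z_i=Z_{J_i}(G)$, and let $Z=Z_1\times\dots\times Z_p$. Define
\[
E_i(F)=E\big(\chi_{[0,s_i]}F+\chi_{]s_i,S]}G\big),\qquad
\ell(F)=\Big(P_i\big(E_i(F)-E_{i-1}(F)\big)\Big)_{i=1}^p\in Z .
\]
For $F\in\G$, the point $E_i(F)$ is the value at time $S$ of the solution of $\dot y=G(s,y)$ issuing from $y_F(s_i)$ at time $s_i$. So there is a constant $K_0$ with
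\begin{equation}\label{ellip}
|\ell(F)-\ell(F')|\le K_0\|y_F-y_{F'}\|_\infty\qquad\forall F,F'\in\G .
\end{equation}

\medskip
\noindent{\bf Claim.} \emph{If $F\in\G$ and $\ell(F)=0$, then $y_F(s_i)=y_G(s_i)$ for all $i$.}
\medskip

This is true for $i=0$. Suppose it is true for $i-1$. Then $E_{i-1}(F)=E(G)$, and $E_i(F)=E(\tilde F)$ with $\tilde F=\chi_{J_i}F+\chi_{J_i^c}G$. The $i$-th component of $\ell(F)=0$ reads $P_iE(\tilde F)=P_iE(G)$. Rigidity gives $E_i(F)=E(G)$. Backward uniqueness for $\dot y=G(s,y)$ then gives $y_F(s_i)=y_G(s_i)$, which proves the Claim.

It remains to find $v\in\V$ with $\ell(F_v)=0$ and $\|y[v]-y_G\|_\infty<r$. If $Z=\{0\}$, apply Lemma \ref{simplex} to the single point $G$. Otherwise, note that $\ell$ is $C^1$ near $G$, that $\ell(G)=0$, and that
\[
\ell'(G)V=\big(P_iE'(G)\chi_{J_i}V\big)_{i=1}^p .
\]
By decomposability, $\ell'(G)(\G-G)=A_{J_1}(G)\times\dots\times A_{J_p}(G)$. By regularity, this set is a neighbourhood of $0$ in $Z$. It therefore contains a simplex $\Sigma$ that contains a ball $B_a$ of $Z$, with $a>0$. Choosing preimages of the vertices, we get an affine map $x\mapsto H_x$ from $\Sigma$ into $\G$ with $\ell'(G)(H_x-G)=x$.

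Set $F_x=G+\tau(H_x-G)$, and fix $\tau\in\,]0,1]$ so small that
\[
|\ell(F_x)-\tau x|\le\frac{\tau a}2,\qquad\|y_{F_x}-y_G\|_\infty<\frac r2\qquad\forall x\in\Sigma .
\]
By Lemma \ref{simplex} and \eqref{ellip}, there are $v_x\in\V$ such that $x\mapsto\ell(F_{v_x})$ is continuous and
\[
|\ell(F_{v_x})-\tau x|\le\tau a,\qquad\|y[v_x]-y_G\|_\infty<r\qquad\forall x\in\Sigma .
\]
The continuous map $x\mapsto x-\tau^{-1}\ell(F_{v_x})$ sends $B_a$ into itself. By Brouwer's theorem it has a fixed point $x$, and there $\ell(F_{v_x})=0$. \qed

\subsection{Proof of the no-gap criterion (Theorem \ref{main})}

We regard $\mu=(\mu_1,\dots,\mu_m)$ as a measure on $\I$, and we put $\hat z=E(\hat G)$.

\begin{lma}\label{mult}
Let $\nu\in\NN$, and let $\mu$ be a finite nonnegative measure on $\I$. Suppose that $(\nu,\mu)\ne0$, that $\int g_{\hat G}\,d\mu\ge0$, and that
\begin{equation}\label{vi}
\nu\cdot E'(\hat G)(H-\hat G)+\int_\I g'_{\hat G}(H-\hat G)\,d\mu\ge0\qquad\forall H\in\G .
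\end{equation}
Then $\hat G$ is an abnormal extremal with respect to $\NN$.
\end{lma}

\begin{proof}
Since $g_{\hat G}\le0$, condition (ii) of Definition \ref{abn} holds. Define $\lambda$ by \eqref{adj}. By \eqref{lin} and Fubini's theorem, \eqref{vi} reads
\[
\int_0^S\lambda(s)\cdot(H-\hat G)(s,y_{\hat G}(s))\,ds\le0 .
\]
Take $H$ equal to $f(\cdot,\cdot,\w)$ on an arbitrary measurable set and to $\hat G$ elsewhere. This gives the inequality in (iii) a.e., for each fixed $\w$. Separability of $\FW$ and continuity in $\w$ give (iii).
\end{proof}

\subsubsection{The case of a limiting normal cone}

Replacing $\T$ by the set $\T'$ of Definition \ref{tcone}(a), we may assume $\NN=N_\T(\hat z)$. For $\eta\in\R$ define
\[
\phi_\eta(G)=\Big(\dist(E(G),\T)^2+\big((\bg(G)+\eta)^+\big)^2\Big)^{1/2}.
\]
By \eqref{gron}, these functions have a common Lipschitz constant on $\G$. Also, $\phi_\eta(\hat G)\le\eta^+$.

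\begin{lma}\label{eb}
There are $\rho\in\,]0,1[$ and $\kappa>0$ with the following property. If $\eta\le\rho$, and $\G'$ and $G$ are as in Definition \ref{EB}, then some $G'\in\G'$ satisfies $\phi_\eta(G')=0$ and $\|G'-G\|\le\kappa\,\phi_\eta(G)$.
\end{lma}

\begin{proof}
Suppose not. For each $k\ge2$, the assertion with $\rho=k^{-2}$ and $\kappa=k$ fails for some $\eta_k$, $\G_k$ and $F_k\in\G_k$. Write $\phi_k=\phi_{\eta_k}$. Then $\phi_k(F_k)=O(k^{-2})$. Ekeland's principle gives $G_k\in\G_k$ with $\|G_k-F_k\|\le k\phi_k(F_k)$ and
\begin{equation}\label{ek2}
\phi_k(G)\ge\phi_k(G_k)-\tfrac1k\|G-G_k\|\qquad\forall G\in\G_k .
\end{equation}
Hence $G_k\to\hat G$. Moreover $\phi_k(G_k)>0$, by the choice of $F_k$.

Let $z_k\in\T$ be nearest to $E(G_k)$, and put
\[
\nu_k=\frac{E(G_k)-z_k}{\phi_k(G_k)},\qquad\alpha_k=\frac{(\bg(G_k)+\eta_k)^+}{\phi_k(G_k)},\qquad\text{so that }|\nu_k|^2+\alpha_k^2=1 .
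\]
Let $\mathcal P_k$ be the weak$^*$ compact convex set of probability measures carried by the maximum points of $g_{G_k}$. The one-sided derivative of $\bg$ at $G_k$ in a direction $V$ is $\max_{\mu\in\mathcal P_k}\int g'_{G_k}V\,d\mu$.

Replacing $\dist(E(G),\T)$ by $|E(G)-z_k|$ gives a majorant of $\phi_k$ that agrees with it at $G_k$. Differentiate this majorant along the segment from $G_k$ to $H\in\G_k$. By \eqref{ek2},
\[
\nu_k\cdot E'(G_k)(H-G_k)+\alpha_k\max_{\mu\in\mathcal P_k}\int g'_{G_k}(H-G_k)\,d\mu\ge-\frac\Delta k .
\]
By the minimax theorem, a single $\mu_k\in\mathcal P_k$ satisfies this inequality for all $H\in\G_k$. If $\alpha_k>0$, then $\bg(G_k)>-\eta_k\ge-k^{-2}$. So in all cases $\alpha_k\int g_{G_k}\,d\mu_k\ge-k^{-2}$.

Along a subsequence, $\nu_k\to\nu\in N_\T(\hat z)$ and $\alpha_k\mu_k\to\mu$ weakly$^*$. The limits satisfy $|\nu|^2+\mu(\I)^2=1$ and $\int g_{\hat G}\,d\mu\ge0$. Every $H\in\G$ is a limit of points $H_k\in\G_k$, and $E'$ and $g'$ are continuous. Passing to the limit gives \eqref{vi}. By Lemma \ref{mult}, this contradicts normality.
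\end{proof}

The function $\bg$ is bounded on $\G$. For $\eta$ sufficiently negative we thus have $\phi_\eta=\dist(E(\cdot),\T)$ on $\G$, and Lemma \ref{eb} is exactly (EB).

Now let $G\in\G$ satisfy $\|G-\hat G\|+\kappa\phi_0(G)<\rho$. This condition defines a neighbourhood of $\hat G$ in $\G$. For small $\eta>0$, Lemma \ref{eb} gives $G'\in\F\cap U$ with
\[
\bg(G')\le-\eta,\qquad\|G'-G\|\le\kappa(\phi_0(G)+\eta).
\]
The control $G'$ is a limit of points of $\F_*$. By Theorem \ref{interp} and \eqref{gron}, $y_{G'}$ is therefore a uniform limit of original trajectories ending on $\T$. Since $\bg(G')<0$, these are eventually strictly feasible. Letting $\eta\downarrow0$, we obtain \eqref{est} with $K=\kappa e^{\|c\|_1}$. The choice $G=\hat G$ gives the first assertion of the theorem.

\subsubsection{The case of a QDQ approximating cone}

Here the classical separation argument of \cite{W72,PR} suffices. We give it in order to include state constraints. Let $\NN=C^\perp$, with $C=L\Gamma$ as in \eqref{qdq}. Put $b_H=g_{\hat G}+g'_{\hat G}(H-\hat G)$, and consider the convex set
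\[
Q=\Big\{\big(E'(\hat G)(H-\hat G)-L\gamma,\ t\big):\ H\in\G,\ \gamma\in\Gamma,\ t>\max_\I b_H\Big\}\subset\R^{n+1}.
\]

We first show that $0\in\operatorname{int}Q$. Otherwise some linear form $(\nu,\alpha)\ne0$ is nonnegative on $Q$. Letting $t\to\infty$ gives $\alpha\ge0$, and scaling $\gamma$ gives $\nu\in C^\perp$. Take $\gamma=0$ and apply the minimax theorem. We get a probability measure $\mu$ on $\I$ with
\[
\nu\cdot E'(\hat G)(H-\hat G)+\alpha\int b_H\,d\mu\ge0\qquad\forall H\in\G .
\]
The choice $H=\hat G$ gives $\alpha\int g_{\hat G}\,d\mu=0$. So $(\nu,\alpha\mu)$ satisfies the hypotheses of Lemma \ref{mult}, contrary to normality.

Choose $a>0$ and a simplex $\Sigma\subset\R^n$ with $B_a\subset\Sigma$ and $\Sigma\times\{0\}\subset Q$. Interpolating from the vertices, we find an affine map $x\mapsto(H_x,\gamma_x)\in\G\times\Gamma$ and $\beta>0$ such that
\[
E'(\hat G)(H_x-\hat G)-L\gamma_x=x,\qquad b_{H_x}\le-\beta\qquad\forall x\in\Sigma .
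\]
Let $R>\max_\Sigma|\gamma_x|$ and $F_x=\hat G+\tau(H_x-\hat G)$. As $\tau\downarrow0$, uniformly in $x$,
\begin{gather*}
E(F_x)-q_{R\tau}(\tau\gamma_x)=\tau x+o(\tau),\\
g_{F_x}=(1-\tau)g_{\hat G}+\tau b_{H_x}+o(\tau)\le-\tau\beta+o(\tau).
\end{gather*}
Take $v_x$ from Lemma \ref{simplex} with $\delta=\tau^2$. For small $\tau$ we have $\bg(F_{v_x})<0$ on $\Sigma$, and the continuous map
\[
x\longmapsto x-\tau^{-1}\big(y[v_x](S)-q_{R\tau}(\tau\gamma_x)\big)
\]
sends $B_a$ into itself. At a fixed point, $v_x$ is strictly feasible, and $\|y[v_x]-y_{\hat G}\|_\infty=O(\tau)$. This completes the proof of Theorem \ref{main}. \qed

\subsection{Proofs of Corollaries \ref{gap} and \ref{pmp}}

Suppose $\hat G$ has a gap with radius $r$. Then every feasible $G$ with $\|y_G-y_{\hat G}\|_\infty<r$ has a gap too. By Theorem \ref{main}, no such $G$ is normal for any transversality cone. This proves Corollary \ref{gap}.

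For Corollary \ref{pmp}, add the state constraint
\[
g_0(s,y)=h(y)-h(\hat y(s))-(S-s)\le0 .
\]
It holds along $\hat y$ and is active only at $s=S$. An original control that is strictly feasible for the enlarged problem has cost below $h(\hat y(S))$. So there is no such control with trajectory near $\hat y$. By Theorem \ref{main}, $\hat G$ is abnormal for the enlarged problem. The measure $\mu_0$ is a mass $\lambda_c\ge0$ at $S$, and for $s<S$ formula \eqref{adj} takes the stated form. \qed

\section{An application to unbounded, piecewise constant controls}\label{appl}

Let $\mathcal U\subset\R^q$ be any nonempty set, for instance $\mathbb N^q$. Consider
\[
\frac{dx}{dt}=f_0(t,x)+\sum_{i=1}^qf_i(t,x)u^i,\qquad\frac{d\eta}{dt}=|u|,\qquad u(t)\in\mathcal U,
\]
with $(x,\eta)(0)=(\bar x,0)$. The fields $f_i$ are $C^1$ in $(t,x)$ and bounded together with their first derivatives. The final time is free. The variable $y=(t,x,\eta)$ must end in a closed set $\T$ and satisfy constraints $g_j(y)\le0$ of class $C^1$.

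Following the non-convex space-time construction of \cite[Section 7]{PR}, put
\[
\FW_0=\Big\{\frac{d}{1+|u|}(1,u):\ u\in\mathcal U,\ d\in[\tfrac12,\tfrac32]\Big\},\qquad\FW=\overline{\FW_0},
\]
and consider on $[0,S]$ the extended system
\begin{equation}\label{st}
\frac{dy}{ds}=\Big(w^0,\ f_0(t,x)w^0+\sum_{i=1}^qf_i(t,x)w^i,\ |w|\Big),\qquad(w^0,w)\in\FW .
\end{equation}
Arcs on which $w^0=0$ represent jumps of $x$.

\begin{thm}
Let $\hat y$ be the trajectory of a feasible extended or relaxed control of \eqref{st} that is normal with respect to $N_\T(\hat y(S))$. Then $\hat y$ is a uniform limit of reparameterized graphs of trajectories generated by piecewise constant $\mathcal U$-valued controls. These trajectories end exactly on $\T$ and satisfy the state constraints strictly.
\end{thm}

\begin{proof}
System \eqref{st} satisfies (SH). By Proposition \ref{step}, the piecewise constant $\FW_0$-valued controls are abundant, so Theorem \ref{main} applies. For such a control, $s\mapsto t(s)$ is piecewise affine and strictly increasing. Hence $u=w/w^0$ is a piecewise constant $\mathcal U$-valued function of $t$, and it generates the same curve.
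\end{proof}

\appendix
\section{Appendix}

\subsection{An example where no QDQ cone gives normality}\label{cusp}

Identify $\R^4$ with $\mathbb C^2$, with coordinates $(a,b)$. Take $S=1$, no state constraints, and
\[
\dot a=|b|^2,\qquad\dot b=w,\qquad|w|\le1,\qquad(a,b)(0)=0,\qquad\T=\{b^2=a^3\}.
\]
A cut-off of $|b|^2$ outside $\{|b|\le2\}$ ensures (SH) and leaves the trajectories unchanged. The control $\hat w\equiv0$ is feasible. An abundant family need not reach its end-point. For example, the nowhere vanishing piecewise constant controls are abundant by Proposition \ref{step}, and they all give $a(1)>0$.

Along $\hat w$ the adjoint vector is the constant $-\nu=-(\nu_a,\nu_b)$, and the maximum condition means $\nu_b=0$. So $\hat w$ is abnormal with respect to $\NN$ if and only if $\NN$ contains a nonzero vector $(\nu_a,0)$.

\emph{The control $\hat w$ is normal with respect to $N_\T(0)$.} We have $\T=\{(t^2,t^3):t\in\mathbb C\}$. For $t\ne0$ the tangent plane is $\mathbb C\,(2,3t)$, so normal vectors satisfy $|\nu_a|=\frac32|t||\nu_b|$. If $0$ is a point of $\T$ nearest to $x=(x_a,x_b)$, then $x\cdot(t^2,t^3)\le\frac12|(t^2,t^3)|^2$ for all $t$, which forces $x_a=0$. Hence $N_\T(0)\subset\{0\}\times\mathbb C$. By Theorem \ref{main}, no abundant family has a gap at $\hat w$.

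\emph{The control $\hat w$ is abnormal with respect to $C^\perp$ for every QDQ cone $C=L\Gamma$.} Let $p(a,b)=a$. It suffices to show that $pC\ne\mathbb C$, since the convex cone $pC$ then lies in a half-plane.

Suppose $pC=\mathbb C$. Choose points of $\Gamma$ that $pL$ maps to $1,i,-1,-i$. Let $\gamma(\cdot)$ be the closed polygon through them, and let $R>\max|\gamma|$. The loop $(a,b)=q_{R\tau}(\tau\gamma(\cdot))$ lies in $\T$, and $a=\tau pL\gamma+o(\tau)$. For small $\tau$, the loop $a$ therefore avoids $0$ and has winding number $1$. Since $b^2=a^3$, the loop $b$ also avoids $0$, and twice its winding number equals $3$. This is impossible.

Thus the criterion of \cite{PR} gives no conclusion here, whichever QDQ cone is chosen.

\subsection{An example on why limits of normals are needed}

In Corollary \ref{gap}, the limiting normal cone cannot be replaced by the regular (Fr\'echet) normal cone. Take $\dot y=w\in[0,1]^2$, $\bar y=0$ and $\T=\{y^1y^2=0\}$. Let $\V$ be the abundant family of piecewise constant controls with values in $]0,1]^2$. No original control is feasible, so $\hat w\equiv0$ has a gap. However, the regular normal cone to $\T$ at $0$ is $\{0\}$, so it contains no nonzero multiplier.

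\end{document}
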